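# Computing Companion State-Space Filters with a Simple Cyclic Prefix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running a state-space model (SSM) as a convolution requires its output filter $(CB, CAB, \ldots, CA^{\ell-1}B)$. For a $d\times d$ companion matrix $A$, Zhang, Saab, Poli, Dao, Goel and Ré give an algorithm that builds this filter in $O(\ell\log\ell+d\log d)$ time. Their proof uses a matrix geometric series, the Woodbury identity, and the resolvent of the shift matrix. We prove their theorem, for the same algorithm, with none of these tools. The filter is a moving weighted sum of one scalar sequence, and the algorithm's input $C(I-A^\ell)$ measures how far that sequence is from being periodic. One subtraction makes it periodic, and the shift rule for the discrete Fourier transform then gives the result. We also identify the inputs on which the algorithm divides by zero, show that they do not in general determine the filter, and cover them by a classical method that starts from $C$.

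## 1 Introduction

Companion matrices are the building block of SpaceTime, the time series architecture of Zhang et al. [14]. The main theorem of that paper says that its filter algorithm is correct and runs in $O(\ell\log\ell+d\log d)$ time. It is stated there in two parts, as Theorems 1 and 2. We ask three things of a proof:

- First, it should be **general**. It should cover the published algorithm, with arbitrary trainable $B$ and $C$, for both $d\le\ell$ and $d>\ell$.
- Second, it should be **elementary**. The algorithm consists of convolutions, Fourier transforms and pointwise arithmetic, so the proof should need little else.
- Finally, it should be **explicit** about when the algorithm's division is defined.

Existing arguments meet these criteria only in part. The original proof inverts two matrices and leaves the invertibility of one of them implicit. Parnichkun et al. [10] obtain a simpler formula, but for a different parameterization with a fixed $B$. Van den Brand, Karczmarz and Patel [3] allow arbitrary $B$ and $C$ and avoid the Woodbury identity, but they still compute with a resolvent, one coordinate at a time. Classical recurrence methods [2, 5, 7] lead to a different algorithm. App. A discusses these works.

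We instead work with a scalar sequence in the time domain, and make two contributions:

1. For generality and simplicity, we give a three-step proof based on the *cyclic prefix*, a device from digital communications [11]. It inverts no matrix, sums no geometric series, and has no case distinction between $d\le\ell$ and $d>\ell$.
2. For explicitness, we determine exactly when the division fails, and show that no algorithm with the same inputs can cover those cases. The first step of our proof, combined with classical series division, covers them when $C$ itself is given.

## 2 Preliminaries

**Problem setting.** Fix $d,\ell\ge1$, columns $a,B\in\mathbb R^d$, and a row $C\in\mathbb R^d$. We index vectors from $0$ and regard them as sequences padded with zeros on the right. The companion matrix $A$ acts on the standard basis by
$$Ae_j=e_{j+1}\quad(0\le j<d-1),\qquad Ae_{d-1}=a .$$
The goal is to compute $F_k=CA^kB$ for $0\le k<\ell$. As in [14], the algorithm receives $\tilde C=C(I-A^\ell)$ in place of $C$.

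**Sliding sums.** For a sequence $u$ and a vector $v\in\mathbb R^d$, write
$$(u\star v)_k=\sum_{j=0}^{d-1}u_{k+j}\,v_j\quad(k\ge0),\qquad v(z)=\sum_{j=0}^{d-1}v_jz^j .$$
In [14], $\star$ is called linear convolution, and its entries are specified in the proof of Theorem 1. It is convolution with one argument reversed.

**Fourier transforms.** The discrete Fourier transform (DFT) of $u_0,\ldots,u_{\ell-1}$ is
$$\hat u(z)=\sum_{k=0}^{\ell-1}u_kz^{-k},\qquad z^\ell=1 .$$
It is invertible. It also obeys the *shift rule*: the rotated vector $(u_{(k+j)\bmod \ell})_{k<\ell}$ has DFT $z^j\hat u(z)$, by reindexing the sum.

We count exact complex arithmetic operations, with roots of unity available, and read $\log n$ as $\log_2(n+1)$. The fast Fourier transform (FFT) computes a DFT or inverse DFT of any length $n$ in $O(n\log n)$ time and $O(n)$ memory [1, 4]. The same bounds hold for multiplying polynomials of degree less than $n$.

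## 3 Method: The Cyclic Prefix

In Sec. 3.1 we state the theorem and explain the idea of the proof. In Sec. 3.2 we treat the inputs on which the algorithm is undefined. Full proofs are in App. B.

### 3.1 The Companion Filter as a Circular Convolution

We restate the algorithm in our notation, writing $e=e_{d-1}$ for the last basis vector.

> **Algorithm 1** (Zhang et al. [14]). *Input:* $a$, $B$, $\tilde C$, $\ell$.
>
> 1. For $u,v\in\mathbb R^d$, let $\operatorname{quad}(u,v)$ be the DFT of the *chunk sum* $\big(\sum_{r\ge0}(u\star v)_{k+r\ell}\big)_{k<\ell}$.
> 2. List the $\ell$-th roots of unity $z$.
> 3. At each $z$, evaluate
> $$G(z)=\operatorname{quad}(\tilde C,B)+\operatorname{quad}(\tilde C,a)\,\frac{\operatorname{quad}(e,B)}{z-\operatorname{quad}(e,a)} .$$
> 4. Output the inverse DFT of $G$.

**Theorem 1** ([14, Theorem 1]). *On every input for which it does not divide by zero, Algorithm 1 outputs $(CB,CAB,\ldots,CA^{\ell-1}B)$.*

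**Theorem 2** ([14, Theorem 2]). *Algorithm 1 uses $O(\ell\log\ell+d\log d)$ time and $O(\ell+d)$ memory.*

The idea is easiest to see in an example. The rows $C,CA,CA^2,\ldots$ are consecutive length-$d$ windows of the single sequence $c_n=CA^ne_0$. Take $a=(1,1)^\top$, $C=(1,2)$ and $\ell=3$. Then $c$ begins $1,2,3,5,8$, so $\tilde C=(1,2)-(5,8)=(-4,-6)$, and
$$\underbrace{(1,2,3,5,8)}_{c}-\underbrace{(-4,-6,0,0,0)}_{\tilde C}=(\mathbf 5,\mathbf 8,3,\mathbf 5,\mathbf 8).$$
Subtracting $\tilde C$ has copied the end of the sequence onto its beginning. This copy is a cyclic prefix. It makes sliding sums circular, so the DFT turns them into products.

The two summands of $G$ are therefore the contributions of the two parts of $c$, namely $\tilde C$ and the periodic remainder. When $d>\ell$, we also subtract the translates of $\tilde C$ by multiples of $\ell$, which accounts for the chunk sum in line 1.

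### 3.2 Inputs on Which the Division Fails

The proof shows that line 3 divides by zero exactly when $z^d=a(z)$ for some $\ell$-th root of unity $z$. This exception is not stated in [14], and it can occur under the normalization $\sum_j|a_j|=1$ used there: if $a\ge0$, take $z=1$. It cannot be removed from Theorem 1, even by changing the algorithm.

**Proposition 1.** *If $z^d=a(z)$ for some $z$ with $z^\ell=1$, then for $B=e_0$ there are two choices of $C$ with the same $\tilde C$ and different filters.*

The exception disappears when $C$ is given. The next statement follows from classical methods. It also covers the cost of forming $\tilde C$, and the closed-loop forecasts of [14].

**Proposition 2.** *For all $a,B,C$, both the filter and $\tilde C$ can be computed from $(a,B,C)$ in $O(\ell\log\ell+d\log d)$ time. Given also a row $K$ and a column $x$, so can the outputs $C(A+BK)^kx$ for $0\le k<\ell$.*

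## 4 Comparison with Prior Proofs

Table 1 lists what each correctness argument needs beyond scalar algebra and basic properties of the DFT.

*Table 1: Arguments for fast companion filters.*

| Argument | What it covers | Ingredients |
|---|---|---|
| Zhang et al. [14] | Algorithm 1 | Matrix geometric series; Woodbury identity; explicit shift resolvent; regrouping a quadratic form into a convolution |
| Parnichkun et al. [10] | Another algorithm, with fixed $B$ and $d<\ell$ | Rational form of the resolvent; matrix geometric series for the tail |
| Van den Brand et al. [3] | Another algorithm, stated for $\ell=d+1$ | Matrix geometric series; unrolling the resolvent equations; regrouping into convolutions; series division |
| Recurrence methods [2, 7] | Another algorithm | Window identity; rational generating function; fast series division |
| **This paper** | **Algorithm 1** | **Window identity; one subtraction** |

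The saving comes from the role of $\tilde C$. In the original proof, $\tilde C$ is the numerator of a geometric series. That leaves a matrix denominator to invert, and the convolutions must then be recovered from the inverse. In our proof, $\tilde C$ gives a summand of the sequence being filtered. The convolutions in Algorithm 1 are thus present from the start, and the only denominator is a scalar.

## 5 Conclusion

Algorithm 1 of [14] is a circular convolution preceded by a cyclic-prefix correction. Seen this way, its correctness follows from the DFT shift rule, for every state size and sequence length.

# Appendix

## A Related Work

### A.1 Classical Approaches

**Linear recurrences.** The link between companion powers and windows of a recurrent sequence, which is Step 1 of our proof, is classical; see Fiduccia [5]. Sankowski and Węgrzycki [13] use it to reduce entries of successive matrix powers to a Hankel matrix–vector product. Karczmarz and Sankowski [7] combine this with fast generation of recurrence terms [2]. Proposition 2 follows that route, using Newton's iteration for reciprocals (due to Sieveking and Kung; see [8]), and we claim no novelty for it. Van den Brand, Karczmarz and Patel [3, Lemma 3.1] give a short direct proof of a near-linear bound by solving $(I-tA)y=B$ over truncated power series.

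**Cyclic prefixes and end effects.** Copying the end of a block to its front to make a convolution circular is due to Peled and Ruiz [11]. Pintelon, Schoukens and Vandersteen [12] show that the DFT of a finite record of a difference equation satisfies an exact relation, with a correction that depends on the difference between initial and final conditions. These are the closest ideas to ours. Our contribution is to recognize $\tilde C$ as the cyclic-prefix correction of the sequence $c$, and to derive Algorithm 1 from this. We are not aware of an earlier such derivation.

### A.2 Deep Learning Approaches

**Resolvent methods.** Gu, Goel and Ré [6] evaluate a truncated generating function at roots of unity, absorb $I-A^\ell$ into $C$, and apply the Woodbury identity. Zhang et al. [14] adapt this scheme to companion matrices. Algorithm 1 and Theorems 1 and 2 are theirs. Their expressivity and stability propositions, and their remark on perturbations of general rank, are separate statements that we do not treat.

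**Transfer functions.** Massaroli et al. [9] and Parnichkun et al. [10] describe filters by rational transfer functions. In [10] the spectrum becomes a ratio of two DFTs. Both works derive the truncation correction from the resolvent.

## B Proofs and Theoretical Discussion

### B.1 Efficiency Results

**Proof of Theorem 1.**

*Step 1: Pass to one scalar sequence.* Let $c_n=CA^ne_0$. Since $e_j=A^je_0$ for $j<d$, we have $CA^k=(c_k,\ldots,c_{k+d-1})$. Together with $a=A^de_0$, this gives
$$F_k=(c\star B)_k,\qquad c_{k+d}=(c\star a)_k\qquad(k\ge0),\tag{1}$$
$$\tilde C_j=c_j-c_{j+\ell}\qquad(0\le j<d).\tag{2}$$

*Step 2: Subtract to make it periodic.* Recall that $\tilde C$ is padded with zeros, and put
$$s_n=\tilde C_n+\tilde C_{n+\ell}+\tilde C_{n+2\ell}+\cdots,\qquad p=c-s .$$
Then $s_j-s_{j+\ell}=\tilde C_j$, so (2) gives $p_{j+\ell}=p_j$ for $0\le j<d$. In other words, $p_0,\ldots,p_{d+\ell-1}$ has period $\ell$. By the shift rule, $(p_{k+j})_{k<\ell}$ has DFT $z^j\hat p$ for each $0\le j\le d$.

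*Step 3: Take the DFT.* Substitute $c=s+p$ into (1) and transform over $0\le k<\ell$. We have $s_{k+d}=0$, and by linearity $s\star v$ is the chunk sum of $\tilde C\star v$. Hence
$$\hat F=\operatorname{quad}(\tilde C,B)+B(z)\,\hat p,\qquad z^d\,\hat p=\operatorname{quad}(\tilde C,a)+a(z)\,\hat p .\tag{3}$$
Since $e\star v$ is $v$ reversed and $z^\ell=1$, we have $\operatorname{quad}(e,v)=z^{1-d}v(z)$. So the denominator in line 3 is $z^{1-d}(z^d-a(z))$. When it is nonzero, eliminating $\hat p$ from (3) gives
$$\hat F=\operatorname{quad}(\tilde C,B)+\operatorname{quad}(\tilde C,a)\,\frac{B(z)}{z^d-a(z)}=G .$$
Line 4 therefore outputs $F$. ∎

**Proof of Theorem 2.** For $u,v\in\mathbb R^d$, the entry $(u\star v)_k$ is the coefficient of $t^{k+d-1}$ in $u(t)\cdot t^{d-1}v(1/t)$. The algorithm thus performs four products of polynomials of degree less than $d$, five transforms of length $\ell$, and $O(\ell+d)$ other operations. The FFT bounds of Sec. 2 give the claim. ∎

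### B.2 Results for Exceptional Inputs

Equations (1) and (2) hold for every $a$, and we use them again here.

**Proof of Proposition 1.** Take $C_j=\operatorname{Re}z^j$ for $0\le j<d$. Since $a$ is real and $z^d=a(z)$, the sequence $\operatorname{Re}z^n$ satisfies the recurrence in (1). It agrees with $c$ in its first $d$ terms, so it equals $c$. This sequence has period $\ell$, so $\tilde C=0$ by (2), while $F_0=1$. The choice $C=0$ also has $\tilde C=0$, but gives $F_0=0$. ∎

**Proof of Proposition 2.**

*Series division.* Let $D$ be a power series with $D(0)=1$. If $Dg\equiv1\pmod{t^m}$, then $g'=g(2-Dg)$ satisfies
$$1-Dg'=(1-Dg)^2\equiv0\pmod{t^{2m}} .$$
Computing $g'$ modulo $t^{2m}$ costs $O(m\log m)$. Starting from $g=1$, $m=1$ and doubling $m$, we obtain $1/D$ modulo $t^N$ in $O(N\log N)$ time.

*Open loop.* Take $D(t)=1-\sum_{j<d}a_jt^{d-j}$ and $c(t)=\sum_{n\ge0} c_nt^n$. By the recurrence in (1), the product $D(t)c(t)$ has no terms of degree $d$ or higher. Since $c_j=C_j$ for $j<d$, it follows that
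$$c(t)=\frac{D(t)\,C(t)\bmod t^d}{D(t)} .$$
Compute this series modulo $t^{\ell+d}$. Then (2) gives $\tilde C$, and (1) gives $F$ with one more polynomial product. The total cost is $O((\ell+d)\log(\ell+d))$, which is $O(\ell\log\ell+d\log d)$ because $\ell+d\le2\max(\ell,d)$.

*Closed loop.* Let $x_k=(A+BK)^kx$. From $x_{k+1}=Ax_k+B(Kx_k)$, induction gives
$$x_k=A^kx+\sum_{j<k}A^{k-1-j}B\,(Kx_j).$$
For a row $R$ and a column $v$, write $H_{R,v}=\sum_k RA^kv\,t^k$. Also write $U=\sum_kKx_k\,t^k$ and $Y=\sum_kCx_k\,t^k$. Applying $K$ and $C$ to the last display yields
$$U=H_{K,x}+tH_{K,B}\,U,\qquad Y=H_{C,x}+tH_{C,B}\,U .$$
Therefore
$$Y=H_{C,x}+\frac{t\,H_{C,B}\,H_{K,x}}{1-tH_{K,B}} .$$
Modulo $t^\ell$, this takes four open-loop filters, one reciprocal and two products, all within the stated bound. ∎
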